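\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\pa}{pa}

\begin{document}
\title[Markov Equivalence Classes on Triangle-Free Graphs]{Bounding the Number of Markov Equivalence Classes for DAG Models on Triangle-Free Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Markov equivalence classes (MECs) on a graph $G$ are the distinct directed acyclic graph models that have $G$ as their skeleton. Radhakrishnan, Solus and Uhler proved that, among trees on $p$ nodes, the path has the fewest MECs and the star has the most. We solve the same extremal problem for connected triangle-free graphs. For every $p\geq3$, the path is the unique minimizer and the balanced complete bipartite graph is the unique maximizer. The maximum is given explicitly by poly-Bernoulli numbers. We also refine these bounds by the maximum degree $\Delta\geq2$. For each $p$ and $\Delta$, the unique minimizer is an explicit spider. When $\Delta\geq p/2$, the unique maximizer is $K_{\Delta,p-\Delta}$, and the unique maximizer among trees is a bistar. The main tool is an encoding of MECs that compares a skeleton with a complete bipartite graph.
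\end{abstract}

\maketitle

\section{Introduction}
A directed acyclic graph (DAG) $\mathcal G$ defines a statistical model with one random variable for each node. In this model, each variable is independent of its nondescendants once its parents are given. Two DAGs that impose the same conditional independence relations are \emph{Markov equivalent}, and so these relations can identify only a \emph{Markov equivalence class} (MEC). By a theorem of Verma and Pearl \cite{VP90}, two DAGs are Markov equivalent exactly when they share their underlying undirected graph, or \emph{skeleton}, and their induced subgraphs $i\to j\leftarrow k$, or \emph{immoralities}. The number $M(G)$ of MECs with skeleton $G$ is therefore the number of models that remain to be distinguished after the skeleton has been learned.

Earlier work on counting MECs has fixed either the number of nodes, or the class, or the skeleton. Gillispie and Perlman \cite{GP01} enumerated all MECs on $p\leq10$ nodes and recorded the largest value of $M(G)$ for each such $p$. Wien\"obst, Bannach and Li\'skiewicz \cite{WBL21} compute the size of a given class in polynomial time. Radhakrishnan, Solus and Uhler \cite{RSU17,RSU18} studied generating functions for a fixed skeleton, and Sharma \cite{S24a,S24b} later gave parameterized algorithms for $M(G)$. Our starting point is \cite[Theorem 3.1]{RSU18}, which states that every tree $T$ on $p$ nodes satisfies
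\begin{equation}\label{eq:RSU}
F_{p-1}\leq M(T)\leq 2^{p-1}-p+1,
\end{equation}
where $F_0=F_1=1$ and $F_n=F_{n-1}+F_{n-2}$. The path and the star attain these bounds. The same paper considers triangle-free graphs as the next case. It computes $M(K_{2,t})$ and presents data suggesting that nodes of high degree govern the number of MECs. To our knowledge, the extremal problem for triangle-free graphs has remained open.

We solve this problem for every number of nodes. Every connected triangle-free graph $G$ on $p\geq3$ nodes satisfies
\begin{equation}\label{eq:main}
F_{p-1}\leq M(G)\leq M\big(K_{\lfloor p/2\rfloor,\lceil p/2\rceil}\big),
\end{equation}
and each bound is attained by exactly one graph. More precisely, if $G$ has maximum degree $\Delta$, then
\[
M(S_{p,\Delta})\leq M(G)\leq M(K_{\Delta,p-\Delta})
\]
for an explicit spider $S_{p,\Delta}$. If $G$ is a tree, then also
\[
M(G)\leq 2^{p-1}-(\Delta-1)2^{p-1-\Delta}-(p-1-\Delta)2^{\Delta-1}-1.
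\]
The lower bound is tight for every $\Delta$. The two upper bounds involving $\Delta$ are tight exactly when $\Delta\geq p/2$, and we do not determine the maximum for a prescribed smaller $\Delta$. The new bounds strictly improve the left side of \eqref{eq:RSU} for every tree other than the path, and its right side for every tree other than the star.

Most of the work goes into the upper bound in \eqref{eq:main}, which is an analogue of Mantel's theorem. Comparing $G$ with $K_{\Delta,p-\Delta}$ is the idea behind Erd\H{o}s's degree-majorization proof of Tur\'an's theorem \cite{E70}. A related conjecture of Cameron, Glass and Schumacher \cite{CGS14} says that balanced complete bipartite graphs have the most acyclic orientations among graphs with the same numbers of nodes and edges. A count of orientations does not suffice for \eqref{eq:main}, because for large $n$ the graph $K_{n,n}$ has only about $52\%$ as many MECs as acyclic orientations.

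Throughout, $\pa(v)$ is the set of parents of $v$ and $N(v)$ is its set of neighbors. A node is not its own ancestor, and $F_{-1}=0$. We use two facts about Markov equivalence. First, an arrow $u\to v$ is \emph{covered} if $\pa(v)=\pa(u)\cup\{u\}$. Reversing a covered arrow gives an equivalent DAG, and any two equivalent DAGs are joined by a sequence of such reversals \cite{C95}. Second, call a set $W$ \emph{ancestral} if it contains the parents of all its members. Replacing the induced DAG $\mathcal G[W]$ by an equivalent one then gives a DAG equivalent to $\mathcal G$. Indeed, no arrow enters $W$, and the nodes outside $W$ keep their parents.

The paper is organized as follows. Section~\ref{sec:examples} counts the MECs on complete bipartite graphs and spiders. Section~\ref{sec:trees} proves the refined bounds for trees. Section~\ref{sec:compare} proves the comparison with a complete bipartite graph, and Section~\ref{sec:trianglefree} deduces the bounds for triangle-free graphs.

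\section{Two Families of Examples}\label{sec:examples}
We begin with the graphs that will attain our bounds.

\subsection{Complete bipartite graphs}
Let $K_{s,t}$ have sides $A$ and $B$, of sizes $s$ and $t$. A \emph{block sequence} is an ordered partition $(X_1,X_2,\ldots)$ of $A\cup B$ into nonempty blocks that lie alternately in $A$ and $B$, starting on either side. Directing each edge from its earlier block to its later block gives a bijection between block sequences and DAGs on $K_{s,t}$. Their number is the poly-Bernoulli number \cite{CGS14}
\[
\beta_{s,t}=\sum_{j\geq0}(j!)^2S(s+1,j+1)S(t+1,j+1),
\]
where $S(n,k)$ is a Stirling number of the second kind. The exponential generating function of these numbers is $1/(e^{-x}+e^{-y}-1)$; see \cite{KLM}. The case $s=2$ of the next theorem is \cite[Theorem 5.1]{RSU18}.

\begin{theorem}\label{thm:Kst}
For $s,t\geq1$ we have $M(K_{s,t})=\beta_{s,t}-st\,\beta_{s-1,t-1}$. Hence
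\[
\Phi(x,y):=\sum_{s,t\geq0}M(K_{s,t})\frac{x^sy^t}{s!\,t!}=\frac{1-xy}{e^{-x}+e^{-y}-1}.
\]
\end{theorem}

\begin{proof}
The case $s=t=1$ is clear, so let $s+t\geq3$. Since there are no triangles, $u\to v$ is covered exactly when $u$ is a source and is the only parent of $v$. This means that $X_1=\{u\}$ and $v\in X_2$. In particular, a sequence with $|X_1|\geq2$ is alone in its class.

If $X_1=\{u\}$ and $|X_2|\geq2$, then the covered reversals produce the sequences
\[
(\{v\},\{u\},X_2\setminus\{v\},X_3,\ldots),\qquad v\in X_2.
\]
In each of them, the only covered arrow is the one just reversed. Every sequence that starts with two singletons arises in this way, because it has a third block. So each MEC contains exactly one sequence that does not start with two singletons.

A sequence that does start with two singletons is given by an edge and a block sequence on the other nodes. The first block of the latter dictates the order of the two ends of the edge. There are thus $st\,\beta_{s-1,t-1}$ such sequences.
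\end{proof}

Next we show that balancing the two sides increases the number of MECs.

\begin{theorem}\label{thm:balance}
If $1\leq s<t$, then $M(K_{s,t+1})<M(K_{s+1,t})$.
\end{theorem}

\begin{proof}
Call a power series in $x$ and $y$ \emph{unimodal} if, for each $k$, the coefficients of $x^iy^{k-i}$ are nonnegative, symmetric under $i\mapsto k-i$, and weakly increasing for $0\leq i\leq k/2$. Sums of unimodal series are unimodal, and so are products \cite[Proposition 1]{S89}. Put
\[
W=(e^x-1)(e^y-1)\qquad\text{and}\qquad Q=(1-xy)\frac{e^y-e^x}{y-x}-1+W.
\]
Since $e^{-x}+e^{-y}-1=e^{-x-y}(1-W)$, differentiation gives
\[
\frac{\partial\Phi}{\partial x}-\frac{\partial\Phi}{\partial y}=(y-x)H,\qquad\text{where}\qquad H=\frac{e^{x+y}\,Q}{(1-W)^2}.
\]
The series $e^{x+y}$ and $W$ are unimodal by the unimodality of binomial coefficients. The series $Q$ has no constant term. For $k\geq1$, the coefficient of $x^iy^{k-i}$ in $k!\,Q$ is
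\[
\frac1{k+1}\quad\text{if } i\in\{0,k\},\qquad\qquad\frac1{k+1}+\binom ki-k\quad\text{if }0<i<k.
\]
So $Q$ is unimodal, with linear part $(x+y)/2$. Expanding $(1-W)^{-2}$ in powers of $W$ shows that $H-\frac12(x+y)e^{x+y}$ is unimodal.

Let $h_{i,j}$ be the coefficient of $x^iy^j$ in $H$. Binomial coefficients increase strictly up to the middle, so $h_{s,t-1}>h_{s-1,t}$. The theorem follows, because
\[
M(K_{s+1,t})-M(K_{s,t+1})=s!\,t!\,(h_{s,t-1}-h_{s-1,t}).\qedhere
\]
\end{proof}

\subsection{Rooted trees and spiders}
Let $T$ be a tree with root $r$. Let $P(T)$ be the number of distinct pairs (MEC of $\mathcal T$, parent set of $r$ in $\mathcal T$), as $\mathcal T$ ranges over the DAGs on $T$. Let $R(T)$ be the number of MECs containing a DAG in which $r$ is a source, so that $1\leq R(T)\leq M(T)$.

The \emph{branches} of $T$ are the components $T_1,\ldots,T_k$ of $T-r$, rooted at the neighbors $r_1,\ldots,r_k$ of $r$. We write $M_i,P_i,R_i$ for their three counts. Other recursions for trees appear in \cite{RSU18,S24b}; the following one is convenient because it is monotone.

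\begin{lemma}\label{lem:recursion}
We have $P(T)=\prod_i(M_i+P_i)$, $R(T)=\prod_iP_i$, and
\begin{align}
M(T)&=\prod_iP_i+\sum_i(M_i-R_i)\prod_{j\neq i}P_j+\sum_{\substack{S\subseteq[k]\\|S|\geq2}}\ \prod_{i\in S}M_i\prod_{j\notin S}P_j\label{eq:positive}\\
&=\prod_i(M_i+P_i)-\sum_iR_i\prod_{j\neq i}P_j.\label{eq:short}
\end{align}
\end{lemma}

\begin{proof}
Consider the set of immoralities whose head lies in $T_i$. If $r_i\to r$, this set records the MEC on $T_i$, so it takes $M_i$ values. If $r\to r_i$, it also records the parents of $r_i$ in $T_i$, so it takes $P_i$ values. Exactly $R_i$ values occur in both cases.

Hence $\prod_{i\in S}M_i\prod_{j\notin S}P_j$ classes contain a DAG with $\pa(r)=\{r_i:i\in S\}$. This gives $P(T)$ and $R(T)$. When $|S|\geq2$, the class determines $S$. A class that arises from $S=\{i\}$ but not from $S=\emptyset$ uses one of the $M_i-R_i$ values that force $r_i\to r$, so it arises from no other $S$. This proves \eqref{eq:positive}, and \eqref{eq:short} is a rearrangement.
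\end{proof}

By induction, a path on $n$ nodes rooted at an end has $(M,P,R)=(F_{n-1},F_n,F_{n-1})$. Let $G_\lambda$ be the \emph{spider} obtained by attaching paths on $\lambda_1,\ldots,\lambda_k\geq1$ nodes, its \emph{legs}, to a center. We allow $k=2$, which gives a path. By \eqref{eq:short},
\begin{equation}\label{eq:spider}
M(G_\lambda)=\prod_iF_{\lambda_i+1}-\sum_iF_{\lambda_i-1}\prod_{j\neq i}F_{\lambda_j}.
\end{equation}
For legs of equal length this is \cite[Corollary 4.2]{RSU18}.

\begin{lemma}\label{lem:legs}
For every nonempty list $\mu$ of leg lengths there is a constant $c_\mu>0$ such that, for all $a,b\geq1$,
\[
M(G_{(\mu,a,b)})=M(G_{(\mu,a+b)})+c_\mu F_{a-1}F_{b-1}.
\]
\end{lemma}

\begin{proof}
Let $u=\prod_iF_{\mu_i+1}$, $v=\prod_iF_{\mu_i}$ and $w=\sum_iF_{\mu_i-1}\prod_{j\neq i}F_{\mu_j}$. Then
\begin{align*}
M(G_{(\mu,a,b)})&=uF_{a+1}F_{b+1}-v(F_{a-1}F_b+F_aF_{b-1})-wF_aF_b,\\
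M(G_{(\mu,a+b)})&=uF_{a+b+1}-vF_{a+b-1}-wF_{a+b}.
\end{align*}
The addition formula $F_{a+b}=F_aF_b+F_{a-1}F_{b-1}$ implies
\begin{align}
F_{a-1}F_b+F_aF_{b-1}&=F_{a+b-1}+F_{a-1}F_{b-1},\notag\\
F_{a+1}F_{b+1}&=F_{a+b+1}+F_{a-1}F_{b-1}.\label{eq:fib}
\end{align}
So we may take $c_\mu=u-v+w$, which is positive.
\end{proof}

\section{Bounding the Number of MECs on Trees of Given Maximum Degree}\label{sec:trees}
In this section we sharpen both sides of \eqref{eq:RSU}. Let $2\leq\Delta\leq p-1$ and put $q=p-1-\Delta$. Define a spider $S_{p,\Delta}$ with $p$ nodes and $\Delta$ legs as follows. If $q\leq\Delta$, it has $q$ legs of length two and $\Delta-q$ legs of length one. If $q>\Delta$, it has $\Delta-1$ legs of length two and one leg of length $k=p+1-2\Delta$. By \eqref{eq:spider},
\[
M(S_{p,\Delta})=\begin{cases}
3^q2^{\Delta-q}-(2\Delta-q)2^{q-1}&\text{if }q\leq\Delta,\\
3^{\Delta-1}F_{k+1}-(\Delta-1)2^{\Delta-2}F_k-2^{\Delta-1}F_{k-1}&\text{if }q>\Delta.
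\end{cases}
\]
These spiders, and the exchange of legs used below, are familiar from extremal problems for independent sets and matchings; see \cite{WG10}.

\begin{theorem}\label{thm:treelower}
Let $T$ be a tree on $p$ nodes with maximum degree $\Delta\geq2$. Then $M(T)\geq M(S_{p,\Delta})$, with equality only for $T\cong S_{p,\Delta}$. Moreover,
\[
F_{p-1}=M(S_{p,2})<M(S_{p,3})<\cdots<M(S_{p,p-1})=2^{p-1}-p+1.
\]
\end{theorem}

\begin{proof}
We first claim that a rooted tree on $n$ nodes has $P\geq F_n$, with equality only for a path rooted at an end. If its branches have $n_1,n_2,\ldots$ nodes, then \eqref{eq:RSU}, induction and \eqref{eq:fib} give
\[
P=\prod_i(M_i+P_i)\geq\prod_iF_{n_i+1}\geq F_n.
\]
The last inequality is strict when there are two or more branches, which proves the claim. A path rooted at an end also minimizes $M$, and it has $M-R=0$.

The bound is trivial for $\Delta=2$, so let $\Delta\geq3$ and root $T$ at a node of degree $\Delta$. The expression \eqref{eq:positive} is increasing in each $M_i$ and each $M_i-R_i$, and strictly increasing in each $P_i$. So every minimizer is a spider with $\Delta$ legs.

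For $a,b\geq1$ with $a+b\geq3$ we have $F_{a-1}F_{b-1}\geq F_{a+b-3}$, with equality exactly when $2\in\{a,b\}$. This is immediate if $\min(a,b)\leq2$, and otherwise it follows from \eqref{eq:fib} applied to $a-2$ and $b-2$. By Lemma~\ref{lem:legs}, any two legs of a minimizer therefore both have length one, or one of them has length two. Only $S_{p,\Delta}$ has this property.

Finally, by Lemma~\ref{lem:legs}, joining two legs of $S_{p,\Delta}$ into one gives a spider with $\Delta-1$ legs and strictly fewer MECs. This proves the chain of inequalities.
\end{proof}

For the upper bound, let $G_2(a,b)$ be the \emph{bistar} formed by an edge with $a$ leaves attached at one end and $b$ at the other.

\begin{theorem}\label{thm:treeupper}
Let $T$ be a tree on $p$ nodes with maximum degree $\Delta\geq2$, and let $q=p-1-\Delta$. Then
\[
M(T)\leq2^{p-1}-(\Delta-1)2^q-q2^{\Delta-1}-1,
\]
with equality if and only if $T\cong G_2(\Delta-1,q)$. This bistar has maximum degree $\Delta$ exactly when $\Delta\geq p/2$.
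\end{theorem}

\begin{proof}
Write $y_a=a2^{-a}$. For $a\geq1$ this sequence is weakly decreasing and at most $1/2$.

Suppose first that $q\leq\Delta$. A star with $a$ edges rooted at its center has $(M,P,R)=(2^a-a,2^a,1)$. By \eqref{eq:RSU}, it maximizes $M$ and $M-R$ among rooted trees with $a$ edges. It is also the unique maximizer of $P$, since a branch with $e\geq1$ edges has $M_i+P_i<2^{e+1}$. Root $T$ at a node of degree $\Delta$, and let its branches have $a_1,\ldots,a_\Delta$ edges, so that $\sum_ia_i=q$. Lemma~\ref{lem:recursion} gives
\[
M(T)\leq2^q\Big(\prod_i(2-y_{a_i})-\sum_i2^{-a_i}\Big),
\]
with equality exactly when all branches are stars rooted at their centers.

Suppose two of the $a_i$ equal $a$ and $b$, with $1\leq a\leq b$, and replace them by $0$ and $a+b$. At most $q-a-b$ of the other $\Delta-2$ entries are positive. Since $q\leq\Delta$, at least $a-1$ of them are zero, so their factors have product at least $2^{a-1}$. Also
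\[
2(2-y_{a+b})-(2-y_a)(2-y_b)\geq y_a(2-y_b)\geq\tfrac32y_a.
\]
The expression in large parentheses therefore increases by at least $\frac34a-(1-2^{-a})(1-2^{-b})>0$. Its unique maximum, up to order, is at $(q,0,\ldots,0)$. This gives the bistar and the stated value.

Now suppose that $q>\Delta$. We show that the inequality is strict. If $\Delta=2$, then $M(T)=F_{q+2}\leq2^{q+1}<3\cdot2^q-2q-1$, as required.

Let $\Delta\geq3$. Since $p>2\Delta$, a longest path in $T$ has at least four edges. Its second and penultimate nodes $u$ and $w$ are distinct and nonadjacent, and each has exactly one neighbor that is not a leaf. Say they have $a$ and $b$ leaf neighbors, where $1\leq a,b\leq\Delta-1$. If the only parent of $u$ is a leaf, that arrow is covered and we may reverse it. The same holds for $w$. Thus every MEC has a member in which neither $u$ nor $w$ has a leaf as its only parent. With $z=y_{\Delta-1}/2\leq1/4$, we obtain
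\[
M(T)\leq2^{p-1}\Big(1-\frac{y_a}2\Big)\Big(1-\frac{y_b}2\Big)\leq2^{p-1}(1-z)^2\leq2^{p-1}\Big(1-z-\frac34z\Big).
\]
The claimed bound equals $2^{p-1}(1-z-q2^{-q-1}-2^{-q-\Delta})$, and
\[
q2^{-q-1}+2^{-q-\Delta}\leq\frac{\Delta+1+2^{1-\Delta}}{2^{\Delta+2}}<\frac{3(\Delta-1)}{2^{\Delta+2}}=\frac34z.\qedhere
\]
\end{proof}

\section{Comparing a Skeleton with a Complete Bipartite Graph}\label{sec:compare}
In this section $G$ is any graph, $A$ is an independent set of $G$ of size $s$, and $B$ is the set of the other $t$ nodes. We encode each MEC by a listing of $A$ together with one pointer from each node of $B$. When all degrees in $B$ are at most $s$, the pointers can be read as pointers in $K_{s,t}$. This reading may identify distinct MECs, but it also leaves some MECs of $K_{s,t}$ unused. For $s\geq3$, an averaging argument will show that the second effect makes up for the first.

\subsection{Codes for DAGs}
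Fix a linear order on the nodes in which all of $B$ precedes all of $A$, and let $0$ be a symbol that is not a node. For a listing $\sigma=(\sigma_1,\ldots,\sigma_s)$ of $A$, put
\[
D(\sigma)=\{\sigma_i:i<s,\ \sigma_i>\sigma_{i+1}\}.
\]
A \emph{code} is a pair $(\sigma,\ell)$, where $\sigma$ is a listing of $A$ and $\ell$ is a map on $B$, such that
\[
\ell(b)\in N(b)\cup\{0\}\ \text{ for all }b\in B,\qquad\text{and}\qquad D(\sigma)\subseteq\ell(B).
\]

The \emph{word} of a DAG $\mathcal G$ on $G$ is the list of nodes obtained by repeatedly deleting the least source. This is the lexicographic normal form of Anisimov and Knuth \cite{AK79}. Let $\sigma$ be the subword formed by $A$. For $b\in B$, let $\ell(b)$ be the last parent of $b$ in the word, or $0$ if $b$ is a source. Recording one of $\deg(b)+1$ values at each node also underlies the classical bound $\prod_v(\deg(v)+1)$ on the number of acyclic orientations; see \cite{KS96}.

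The \emph{initial set} $B_0$ of $\mathcal G$ consists of the nodes of $B$ that precede all of $A$ in the word. It is ancestral, and it equals the set of nodes of $B$ with no ancestor in $A$. If $A\neq\emptyset$, it follows that $\sigma_1$ is the least node of $A$ with no ancestor in $A$, and that $\pa(\sigma_1)=N(\sigma_1)\cap B_0$.

\begin{lemma}\label{lem:code}
The pair $(\sigma,\ell)$ is a code, and it determines $\mathcal G$. Moreover, $\sigma$, $B_0$ and the restriction of $\ell$ to $B\setminus B_0$ determine every arrow that does not lie inside $B_0$.
\end{lemma}

\begin{proof}
Suppose $i<s$ and $\sigma_i\notin\ell(B)$. When $\sigma_i$ is chosen, no source lies in $B$. Deleting $\sigma_i$ creates no source in $B$, since it is no node's last parent. It creates none in $A$, since $A$ is independent. So $\sigma_{i+1}$ is the next letter and was already a source, which gives $\sigma_i<\sigma_{i+1}$. Thus $(\sigma,\ell)$ is a code.

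After a prefix of the word has been deleted, a remaining node $b\in B$ is a source exactly when $\ell(b)$ is $0$ or lies in the prefix. The next letter is the least such $b$, or the next entry of $\sigma$ if there is no such $b$. Starting from the empty prefix, we recover the word and hence $\mathcal G$. Starting from $B_0$, we obtain the last assertion.
\end{proof}

\subsection{Codes for MECs}
We will encode the initial set separately, using the following lemma.

\begin{lemma}\label{lem:recode}
Let $H$ be a graph with at least one node, and let $W$ be a set of nodes of $H$ that does not consist of a single isolated node. There is an injection from the MECs on $H$ to the maps $h$ on $V(H)$ satisfying
\[
h(b)\in N_H(b)\cup\{0\}\ \text{ for all }b,\qquad h^{-1}(0)\neq\emptyset,\qquad|h^{-1}(0)\cap W|\neq1.
\]
\end{lemma}

\begin{proof}
If every node of $W$ is isolated, then $|W|\neq1$. Choose a member of each MEC and encode it by Lemma~\ref{lem:code} with the empty independent set. The zeros of the resulting map are the sources, and these include all of $W$.

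Otherwise, fix $y\in W$ and a neighbor $y'$ of $y$. Every MEC has a member with a source other than $y$. Indeed, if $y$ is the only source, then the second node of a topological order has $y$ as its only parent, and we reverse that arrow. Encode such a member by Lemma~\ref{lem:code} with the independent set $\{y\}$. This gives a map $h$ on $V(H)\setminus\{y\}$ that determines the MEC and has a zero. Put $h(y)=0$ if $h$ has exactly one zero in $W\setminus\{y\}$, and put $h(y)=y'$ otherwise.
\end{proof}

Assume from now on that $s\geq2$. For a code $(\sigma,\ell)$, write $Z=\ell^{-1}(0)$ and $Y=\ell^{-1}(\sigma_1)$. Call the code \emph{reduced} if
\begin{enumerate}
\item[(R1)] $|Z\cap N(\sigma_1)|\neq1$, and
\item[(R2)] $|Y|\geq2$ whenever $\sigma_1>\sigma_2$ and $Z=\emptyset$.
\end{enumerate}

\begin{lemma}\label{lem:reduced}
The number of reduced codes is at least $M(G)$.
\end{lemma}

\begin{proof}
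We first show that every MEC has a member with neither of the following properties:
\begin{enumerate}
\item[(a)] $N(\sigma_1)\cap B_0$ consists of a single node, and this node is isolated in $G[B_0]$;
\item[(b)] $B_0=\emptyset$, $\sigma_1>\sigma_2$ and $|Y|=1$.
\end{enumerate}
Let $a$ be the least value of $\sigma_1$ over the class. Then every member in which $a$ has no ancestor in $A$ has $\sigma_1=a$. Take a member $\mathcal G$ with $\sigma_1=a$. If it satisfies (a), the node in question is a source and is the only parent of $a$. Reversing this arrow makes $a$ a source, and then (a) fails. So we may assume that $\mathcal G$ does not satisfy (a).

Suppose that $\mathcal G$ satisfies (b), with $Y=\{y\}$. Its word begins $a,y,z$ for some node $z$, and we claim that $y\to z$. If $z\in B$, then $\ell(z)$ is neither $0$ nor $a$, so it is $y$. If $z\in A$, then $z=\sigma_2<a$, so $z$ is not a source. As $z$ is not adjacent to $a$, its parent is $y$.

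Reorient the edges inside the ancestral set $\{a,y,z\}$ according to the order $z,y,a$. Since $y$ is adjacent to both other nodes, this set contains no immorality before or after the change. So the new DAG is equivalent to $\mathcal G$. It has $z$ as a source, and the minimality of $a$ rules out $z=\sigma_2$. Hence $z\in B$. The new DAG therefore has $\sigma_1=a$, and its initial set contains the adjacent nodes $y$ and $z$, with $y\in N(a)$. It satisfies neither (a) nor (b).

Now choose such a member in each MEC and form its code. If $B_0\neq\emptyset$, replace $\ell$ on $B_0$ by the map that Lemma~\ref{lem:recode} assigns to the MEC of $\mathcal G[B_0]$. Here $H=G[B_0]$ and $W=N(\sigma_1)\cap B_0$, and we fix one injection for each pair $(H,W)$. The lemma applies because (a) fails.

No value of $\ell$ in $A$ has changed, so the result is a code, and it satisfies (R1). If it has $Z=\emptyset$, then $B_0=\emptyset$. If also $\sigma_1>\sigma_2$, then $Y\neq\emptyset$, and so $|Y|\geq2$ because (b) fails. Thus the code is reduced.

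It remains to recover the MEC from this code. For $b\in B\setminus B_0$ we have $\ell(b)\notin B_0\cup\{0\}$, and $\ell(b)$ precedes $b$ in the word. So iterating $\ell$ from $b$ reaches $A$. Iterating from a node of $B_0$ never does. Hence the code determines $B_0$. It then determines the MEC of $\mathcal G[B_0]$ by Lemma~\ref{lem:recode}, and all other arrows by Lemma~\ref{lem:code}. Since $B_0$ is ancestral, it determines the MEC of $\mathcal G$.
\end{proof}

\subsection{The comparison}
We can now prove the main inequality. It does not require $G$ to be triangle-free.

\begin{theorem}\label{thm:compare}
Let $G$ be a graph with an independent set $A$ of size $s\geq3$. Suppose that the set $B$ of the remaining nodes has size $t\geq1$, and that every node of $B$ has degree at most $s$. Then
\[
M(G)\leq M(K_{s,t}).
\]
If $(s,t)\neq(3,2)$, then equality holds only when $G$ is complete bipartite with sides $A$ and $B$.
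\end{theorem}

\begin{proof}
For a listing $\sigma$ of $A$ and a map $f\colon B\to A$, put $x_a=|f^{-1}(a)|$ and $x=x_{\sigma_1}$. Let $\varepsilon=1$ if $\sigma_1>\sigma_2$, and $\varepsilon=0$ otherwise. Define
\[
\kappa(\sigma,f)=2^x-x-\varepsilon\geq0.
\]
Let $\Omega$ be the set of pairs $(\sigma,f)$ with $D(\sigma)\setminus\{\sigma_1\}\subseteq f(B)$.

\medskip\noindent\emph{Step 1: the count for $K_{s,t}$.}
Codes of $K_{s,t}$ are in bijection with block sequences. Given a code, cut $\sigma$ after each $a\in A\cap\ell(B)$, insert the block $\ell^{-1}(a)$ there, and put $Z$ first if it is nonempty. The inverse lists each block contained in $A$ in increasing order. So $K_{s,t}$ has $\beta_{s,t}$ codes.

Replacing the value $0$ by $\sigma_1$ turns a code into a pair $(\sigma,f)\in\Omega$. The codes giving this pair correspond to the subsets $Z\subseteq f^{-1}(\sigma_1)$, where $Z$ must be a proper subset if $\varepsilon=1$. Hence $\sum_\Omega(2^x-\varepsilon)=\beta_{s,t}$.

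The sum $\sum_\Omega x$ counts pairs in $\Omega$ with a marked node $b\in f^{-1}(\sigma_1)$. For each of the $st$ choices of $\sigma_1$ and $b$, delete these two nodes and replace the value $\sigma_1$ by $0$. This is a bijection onto the codes of $K_{s-1,t-1}$. Theorem~\ref{thm:Kst} now gives
\begin{equation}\label{eq:kappa}
M(K_{s,t})=\sum_{(\sigma,f)\in\Omega}\kappa(\sigma,f).
\end{equation}

\medskip\noindent\emph{Step 2: the count for $G$.}
By the degree assumption, for each $b\in B$ there is an injection $\phi_b\colon N(b)\to A$ that fixes $N(b)\cap A$ pointwise. Choose these injections independently of the linear order. Send a reduced code $(\sigma,\ell)$ of $G$ to the pair $(\sigma,f)$, where
\[
f(b)=\begin{cases}\phi_b(\ell(b))&\text{if }\ell(b)\neq0,\\ \sigma_1&\text{if }\ell(b)=0.\end{cases}
\]
For any map $f\colon B\to A$, put
\[
C_f=\{f(b):b\in B\text{ and }f(b)\in N(b)\}.
\]
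Since $A\cap\ell(B)\subseteq C_f$, only pairs with $D(\sigma)\subseteq C_f$ occur.

Fix such a pair. Let $X=f^{-1}(\sigma_1)$ and $r=|X\cap N(\sigma_1)|$. A code sent to $(\sigma,f)$ is determined by its set $Z\subseteq X$, and it has $Y=(X\cap N(\sigma_1))\setminus Z$.

Suppose $r\geq1$. Condition (R1) excludes $r2^{x-r}\geq x$ subsets $Z$. If $\varepsilon=1$, then one further subset is excluded. For $r\geq2$ it is $Z=X$, because $Y$ must be nonempty. For $r=1$ it is $Z=\emptyset$, by (R2). So at most $\kappa(\sigma,f)$ reduced codes are sent to $(\sigma,f)$.

Suppose $r=0$. Then $\sigma_1\notin C_f$, so $\varepsilon=0$. At most $2^x=\kappa(\sigma,f)+x$ reduced codes are sent to $(\sigma,f)$. The excess $x$ is positive only if $\sigma_1\in f(B)\setminus C_f$.

On the other hand, a pair with $D(\sigma)\setminus C_f=\{a\}$ for some $a\in f(B)\setminus C_f$ lies in $\Omega$ and receives no code. By Lemma~\ref{lem:reduced} and \eqref{eq:kappa},
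\begin{equation}\label{eq:difference}
M(K_{s,t})-M(G)\geq\sum_{f\colon B\to A}\ \sum_{a\in f(B)\setminus C_f}\delta(f,a),
\end{equation}
where
\[
\delta(f,a)=\sum_{\sigma:\,D(\sigma)\setminus C_f=\{a\}}\kappa(\sigma,f)\;-\;x_a\cdot\#\{\sigma:\sigma_1=a,\ D(\sigma)\subseteq C_f\}.
\]

\medskip\noindent\emph{Step 3: averaging over the order.}
Inequality \eqref{eq:difference} holds for each of the $s!$ linear orders on $A$. Neither its left side nor its range of summation depends on the order. Let $\bar\delta(f,a)$ be the sum of $\delta(f,a)$ over all these orders. For a fixed listing, the orders correspond to the permutations $\tau$ of $[s]$, where $\tau_i$ is the rank of the $i$th entry.

For $J\subseteq[s-1]$, let $\nu(J)$ be the number of permutations whose descent set is contained in $J$. This is the multinomial coefficient whose parts are the lengths of the intervals obtained by cutting $[s]$ after each element of $J$.

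Fix $f$ and $a\in f(B)\setminus C_f$, and let $\sigma$ be a listing with $\sigma_1=a$. Put $J=\{i<s:\sigma_i\in C_f\}$, so that $1\notin J$. The negative term belonging to $\sigma$ in $\bar\delta(f,a)$ is $-x_a\nu(J)$.

For $1\leq j<s$, let $\sigma^j$ be obtained from $\sigma$ by exchanging entries $1$ and $j$. Distinct pairs $(\sigma,j)$ give distinct listings $\sigma^j$. We have $D(\sigma^j)\setminus C_f=\{a\}$ whenever the rank permutation of $\sigma^j$ has a descent at $j$ and has all its other descents in $J$. The number of such orders is
\[
\nu_j=\nu(J\cup\{j\})-\nu(J\setminus\{j\}).
\]
For these orders, $\kappa(\sigma^j,f)$ equals $2^{x_a}-x_a-1$ if $j=1$, and it equals $2^{x_{\sigma_j}}-x_{\sigma_j}$ if $j\geq2$.

If the two intervals meeting at the cut $j$ have lengths $u$ and $w$, then
\[
\frac{\nu(J\cup\{j\})}{\nu(J\setminus\{j\})}=\binom{u+w}u\geq2.
\]
For $j=2$ we have $u=2$, so the ratio is at least $3$. Consequently
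\[
\nu_1\geq\nu(J),\qquad\nu_2\geq\tfrac23\nu(J),\qquad\nu_j\geq\tfrac12\nu(J)\quad(3\leq j<s).
\]
Since $2^n-2n-1\geq-1$ for all integers $n\geq1$, the term for $j=1$ and the negative term have sum at least $-\nu(J)$. Therefore
\begin{equation}\label{eq:average}
\bar\delta(f,a)\geq\sum_{\sigma:\,\sigma_1=a}\Big(\sum_{j=2}^{s-1}\big(2^{x_{\sigma_j}}-x_{\sigma_j}\big)\nu_j-\nu(J)\Big).
\end{equation}
If $s\geq4$, each summand is at least $(\frac23+\frac12-1)\nu(J)>0$. This proves the inequality for $s\geq4$.

\medskip\noindent\emph{Step 4: the case $s=3$.}
Now $\nu_2=2$. Put $y=x_{\sigma_2}$. If $\sigma_2\notin C_f$, the summand in \eqref{eq:average} is $2(2^y-y)-1$. If $\sigma_2\in C_f$, then $y\geq1$ and $\nu(J)=3$. In this case the order that makes $\sigma^2$ decreasing also gives $D(\sigma^2)\setminus C_f=\{a\}$. It contributes $2^y-y-1$ and has not yet been counted, so the summand can be raised to $3(2^y-y)-4$.

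Thus $\sigma$ contributes at least $1$ if $y=0$, at least $-1$ if $y=1$, and at least $2$ if $y\geq2$.

The condition $a\in f(B)\setminus C_f$ says that $f^{-1}(a)$ is a nonempty set of non-neighbors of $a$. Fix $a$, this set and $\sigma$, and let $k=t-x_a$. Summing over the $2^k$ ways to map the other nodes of $B$ to $A\setminus\{a\}$ gives at least
\[
1-k+2(2^k-k-1)=2^{k+1}-3k-1.
\]
This is zero for $k=1$ and positive for every other $k\geq0$. So the inequality holds for $s=3$.

\medskip\noindent\emph{Step 5: equality.}
If all edges between $A$ and $B$ are present, the degree assumption forces $B$ to be independent. Otherwise, choose nonadjacent nodes $a\in A$ and $b\in B$. The maps with $f^{-1}(a)=\{b\}$ make a positive contribution in Step 3 if $s\geq4$. They make a positive contribution in Step 4 if $s=3$ and $t\neq2$. So the inequality is strict in these cases.
\end{proof}

\section{Bounding the Number of MECs on Triangle-Free Graphs}\label{sec:trianglefree}
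Adding an edge can decrease $M(G)$, since a complete graph has only one MEC. It cannot do so when the resulting graph is triangle-free.

\begin{lemma}\label{lem:monotone}
Let $e$ be an edge of a triangle-free graph $G$. Then $M(G-e)\leq M(G)$, and the inequality is strict if $e$ meets another edge.
\end{lemma}

\begin{proof}
In a DAG on $G$, any two parents of a node form an immorality. So deleting $e$ removes the immoralities that use $e$ and creates none. This defines a map on MECs. It is surjective, because every DAG on $G-e$ extends to $G$ along a topological order.

Suppose $e=\{u,v\}$ and $w\neq u$ is a neighbor of $v$. Take two orders of the nodes that begin $w,u,v$ and $w,v,u$ and agree afterwards. The resulting DAGs differ only on $e$, and only the first has the immorality $w\to v\leftarrow u$. So the map is not injective.
\end{proof}

We now combine the preceding results into the main theorem.

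\begin{theorem}\label{thm:main}
Let $G$ be a connected triangle-free graph on $p\geq3$ nodes with maximum degree $\Delta$. Then
\[
F_{p-1}\leq M(S_{p,\Delta})\leq M(G)\leq M(K_{\Delta,p-\Delta})\leq M\big(K_{\lfloor p/2\rfloor,\lceil p/2\rceil}\big).
\]
The second inequality is an equality only for $G\cong S_{p,\Delta}$. The third is an equality only for $G\cong K_{\Delta,p-\Delta}$, which has maximum degree $\Delta$ exactly when $\Delta\geq p/2$.
\end{theorem}

\begin{proof}
The outer inequalities follow from Theorems~\ref{thm:treelower} and~\ref{thm:balance}. Let $v$ be a node of degree $\Delta$. The edges at $v$ extend to a spanning tree $T$, which has maximum degree $\Delta$. By Lemma~\ref{lem:monotone}, $M(G)\geq M(T)$, strictly unless $G=T$. Theorem~\ref{thm:treelower} now gives the second inequality and its equality case.

For the third, note that $A=N(v)$ is independent, and let $t=p-\Delta$. If $t\leq2$, the complement of $A$ consists of $v$ and at most one non-neighbor of $v$. Then $G$ is a spanning subgraph of $K_{\Delta,t}$, and Lemma~\ref{lem:monotone} applies. If $t\geq3$ and $\Delta\geq3$, then Theorem~\ref{thm:compare} applies.

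In the remaining case, $t\geq3$ and $G$ is a path or a cycle. Here $M(K_{2,t})=2\cdot3^t-(t+1)2^t$. For $t\geq4$ this exceeds $2^{t+2}$, which bounds the number of orientations of $G$. For $t=3$ it equals $22$, while the path and the cycle on five nodes have $5$ and $10$ MECs \cite[Theorem 2.1]{RSU18}.
\end{proof}

\begin{corollary}\label{cor:mantel}
Let $p\geq3$, $s=\lfloor p/2\rfloor$ and $t=\lceil p/2\rceil$. Every triangle-free graph $G$ on $p$ nodes satisfies
\[
M(G)\leq\beta_{s,t}-st\,\beta_{s-1,t-1},
\]
with equality if and only if $G\cong K_{s,t}$. If $G$ is also connected, then $M(G)\geq F_{p-1}$, with equality if and only if $G$ is a path.
\end{corollary}

\begin{proof}
For connected graphs, combine Theorems~\ref{thm:Kst} and~\ref{thm:main} with the strict inequalities of Theorems~\ref{thm:balance} and~\ref{thm:treelower}. A disconnected triangle-free graph can be made connected by adding bridges, and this strictly increases $M$ by Lemma~\ref{lem:monotone}.
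\end{proof}

\begin{remark}
Theorem~\ref{thm:compare} also gives a bound in terms of the independence number $\alpha$. Every graph on $p$ nodes with $\alpha\geq\max(\Delta,3)$ satisfies $M(G)\leq M(K_{\alpha,p-\alpha})$. This covers all triangle-free graphs with $\alpha\geq3$, and it is tight whenever $\alpha\geq p/2$.
\end{remark}

\begin{remark}
By \cite[Theorem 2.1]{KLM},
\[
\beta_{n,n}\sim\frac{(n!)^2}{\sqrt{n\pi(1-\ln2)}}\,(\ln2)^{-2n-1}.
\]
Hence $M(K_{n,n})/\beta_{n,n}\to1-(\ln2)^2\approx0.52$. By Stirling's formula, as $p\to\infty$ through even values, the maximum in Corollary~\ref{cor:mantel} is asymptotic to
\[
\frac{1-(\ln2)^2}{\ln2\,\sqrt{1-\ln2}}\cdot\frac{p!}{(2\ln2)^p}.
\]
\end{remark}

Table~\ref{tab:max} compares this maximum with the maximum for trees and with the maximum over all graphs computed in \cite{GP01}. The last two rows agree for $p\leq6$. They differ for $7\leq p\leq10$, so the triangle-free hypothesis cannot be dropped from the upper bound in Corollary~\ref{cor:mantel}.

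\begin{table}[ht]
\centering
\begin{tabular}{l|rrrrrrrr}
$p$&3&4&5&6&7&8&9&10\\\hline
Trees \cite{RSU18}&2&5&12&27&58&121&248&503\\
Triangle-free graphs&2&6&22&104&514&3222&20186&156912\\
All graphs \cite{GP01}&2&6&22&104&594&3978&30768&257694
\end{tabular}
\vspace{0.2cm}
\caption{The largest number of MECs on a skeleton with $p$ nodes.}
\label{tab:max}
\end{table}

\begin{thebibliography}{99}
\bibitem{AK79} A.~V. Anisimov and D.~E. Knuth, \emph{Inhomogeneous sorting}, Internat. J. Comput. Inform. Sci. 8 (1979), 255--260.

\bibitem{CGS14} P.~J. Cameron, C.~A. Glass and R.~U. Schumacher, \emph{Acyclic orientations and poly-Bernoulli numbers}, arXiv:1412.3685 (2014); later version with K.~Rekv\'enyi.

\bibitem{C95} D.~M. Chickering, \emph{A transformational characterization of equivalent Bayesian network structures}, Proc. UAI (1995), 87--98.

\bibitem{E70} P.~Erd\H{o}s, \emph{On the graph theorem of Tur\'an} (in Hungarian), Mat. Lapok 21 (1970), 249--251.

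\bibitem{GP01} S.~B. Gillispie and M.~D. Perlman, \emph{Enumerating Markov equivalence classes of acyclic digraph models}, Proc. UAI (2001); arXiv:1301.2272.

\bibitem{KS96} N.~Kahale and L.~J. Schulman, \emph{Bounds on the chromatic polynomial and on the number of acyclic orientations of a graph}, Combinatorica 16 (1996), 383--397.

\bibitem{KLM} J.~Khera, E.~Lundberg and S.~Melczer, \emph{Asymptotic enumeration of lonesum matrices}, Adv. in Appl. Math. 123 (2021); arXiv:1912.08850.

\bibitem{RSU17} A.~Radhakrishnan, L.~Solus and C.~Uhler, \emph{Counting Markov equivalence classes by number of immoralities}, Proc. UAI (2017); arXiv:1611.07493.

\bibitem{RSU18} A.~Radhakrishnan, L.~Solus and C.~Uhler, \emph{Counting Markov equivalence classes for DAG models on trees}, Discrete Appl. Math. 244 (2018), 170--185. Statement numbers refer to arXiv:1706.06091.

\bibitem{S24a} V.~S. Sharma, \emph{A fixed-parameter tractable algorithm for counting Markov equivalence classes with the same skeleton}, Proc. AAAI (2024); arXiv:2310.04218.

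\bibitem{S24b} V.~S. Sharma, \emph{Faster fixed parameter tractable algorithms for counting Markov equivalence classes with special skeletons}, arXiv:2312.17626.

\bibitem{S89} R.~P. Stanley, \emph{Log-concave and unimodal sequences in algebra, combinatorics, and geometry}, Ann. New York Acad. Sci. 576 (1989), 500--535.

\bibitem{VP90} T.~Verma and J.~Pearl, \emph{Equivalence and synthesis of causal models}, Proc. UAI (1990), 220--227.

\bibitem{WG10} S.~Wagner and I.~Gutman, \emph{Maxima and minima of the Hosoya index and the Merrifield--Simmons index}, Acta Appl. Math. 112 (2010), 323--346.

\bibitem{WBL21} M.~Wien\"obst, M.~Bannach and M.~Li\'skiewicz, \emph{Polynomial-time algorithms for counting and sampling Markov equivalent DAGs}, Proc. AAAI (2021).
\end{thebibliography}

\end{document}
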